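\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dividing Chances by Dividing the Leftovers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the division problem of chances, $n$ agents are repeatedly matched to $n$ objects, and each agent wants his lottery to overlap his ideal lottery as much as possible. The uniform rule for dividing chances (URC) equalizes the shares of the objects in excess demand and uses the leftovers as filling. We ask what happens if the leftovers are equalized instead, as far as efficiency permits. The resulting mechanisms are still strategy proof, efficient and envy free, and they are much fairer to groups. For no $k$ agents can all overlaps be multiplied by more than $n/k$. Every agent obtains at least half of his overlap in any equal-income equilibrium. The Nash welfare is at least $e^{-1/e}>0.69$ times the maximum, and no strategy proof mechanism that gives equal lotteries to agents with equal ideals guarantees a larger constant for all $n$. In contrast, URC mechanisms and the recent water filling and quadratic programming mechanisms guarantee only a fraction $O(\log^2 n/n)$. A variant that also gives everyone at least the welfare of equal division guarantees the fraction $e^{-3/e}>0.33$.
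\end{abstract}

\noindent\textbf{MSC2020 Subject Classification}: 91B32, 91B03, 91B68

\noindent\textbf{Keywords}: Fair Division, Ideal Lotteries, Strategy Proofness, Nash Welfare, Core.

\section{Introduction}\label{sec:intro}

Picture a company in which 100 workers are matched to 100 tasks every hour. Fifty tasks are popular, and nobody wants the other fifty. Each popular task has one \emph{specialist}, who would like to do it all the time. The other fifty workers are \emph{generalists}, who would like to spend two percent of their time on each popular task.

The manager could divide each popular task equally among the 51 workers who ask for it. A generalist then spends $50/51$ of his time as he wishes, and a specialist only $1/51$. The manager could also start from the other end, and divide each \textbf{unpopular} task equally among all workers. This occupies half of everyone's time, and the popular tasks can be arranged so that everyone spends the other half as he wishes. Both schedules are efficient, and in neither does a worker envy another. Yet the first is hard to defend. The specialists are half of the staff, and with half of every task they would each do 25 times better.

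The ``division problem of chances'' was introduced by Ramezanian, 2024 \cite{Ram}. Each of $n$ agents has an ideal lottery over $n$ objects and wants a lottery close to it in $l^1$ distance. Equivalently, he wants a large \emph{overlap} with his ideal, which is the fraction of time spent as he wishes. Ramezanian's \textbf{URC mechanisms} produce the first schedule. They apply the uniform rule (Sprumont, 1991 \cite{Spr}) to each object in excess demand, and then fill the agents' remaining capacity with the leftovers, that is, with objects in excess supply. They are strategy proof, efficient and envy free. Kawase, Suksompong, Sumita, and Yokoi, 2026 \cite{KSSY} give two more mechanisms with these properties. Their water filling mechanism (\textbf{WF}) has the same welfare as URC and is group strategy proof. Their quadratic programming mechanism (\textbf{QP}) selects the efficient random matching with the least sum of squared entries. They compare the two by the smallest overlap. In our company, QP gives a specialist $2/53$.

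Starting from the leftovers is considered in \cite[Section 3.1]{Ram} and set aside, because applying the uniform rule to an object in excess supply can be incompatible with efficiency. This leaves room for a question that seems not to have been asked:
\begin{quote}
\emph{What happens if the leftovers are divided as equally as efficiency permits? Does it matter which of the two kinds of objects is equalized?}
\end{quote}
We call the resulting mechanisms Uniform Leftover mechanisms (\textbf{UL mechanisms}). They minimize, among efficient random matchings, the sum of the squared shares of the objects in excess supply. Putting weight $t$ on the objects in excess demand and $1-t$ on those in excess supply gives a segment of mechanisms, with URC at $t=1$, QP at $t=1/2$ and UL at $t=0$. The whole segment is strategy proof, efficient and envy free (Theorem~\ref{thm:sp}), so these properties do not distinguish its ends.

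``Fairness to groups'' does. The Nash welfare of a random matching is the geometric mean of the overlaps. We prove the following.
\begin{itemize}
\item Under a UL mechanism, there are no $k$ agents whose overlaps could all be multiplied by more than $n/k$, even at the expense of everyone else. The Nash welfare is within a factor $e^{1/e}<1.445$ of the maximum. Every agent has at least half of his overlap in any equal-income equilibrium, and no group can more than double all its overlaps by pooling its equal shares (Theorem~\ref{thm:main}).
\item The factor $e^{1/e}$ is asymptotically optimal among all strategy proof mechanisms, efficient or not, that give equal lotteries to agents with equal ideals (Theorem~\ref{thm:lower}).
\item For every fixed $t>0$, and so for URC, WF and QP, the Nash welfare can be smaller than the maximum by a factor $\Omega(n/\log^2 n)$ (Proposition~\ref{prop:bad}).
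\item A UL mechanism may leave an agent worse off than equal division does. A variant avoids this, remains strategy proof, efficient and envy free, and is within a factor $e^{3/e}<3.02$ of the maximum Nash welfare (Theorem~\ref{thm:floor}).
\end{itemize}

The reason can be seen in the picture of \cite{Ram}, where objects are tanks of liquid and every agent must leave with a full one-liter bucket. Agents who take equal amounts of the leftovers have equal room for the scarce liquids. This room acts as a budget, which an agent may spend on one liquid or on many. URC has a separate quota for each scarce liquid, and so it favors agents who like many of them.

``Truthful approximation of Nash welfare'' has been studied in other models, often with the help of free disposal. For binary and matroid rank valuations, Nash welfare can be maximized truthfully if unwanted goods are withheld (Halpern, Procaccia, Psomas, and Shah, 2020 \cite{HPPS}, Babaioff, Ezra, and Feige, 2021 \cite{BEF}). Bei, Huzhang, and Suksompong, 2020 \cite{BHS} study the difficulties that arise when nothing may be withheld. For homogeneous utilities, Cole, Gkatzelis, and Goel, 2013 \cite{CGG} obtain the factor $e$ by discarding valuable goods. For matching with linear utilities, Abebe, Cole, Gkatzelis, and Hartline, 2020 \cite{ACGH} approximate the Nash bargaining solution within a factor that grows with $n$. In our problem nothing can be discarded, and the mechanisms are exactly efficient.

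We borrow two ideas. Selecting among welfare maximizers by a convex function is the idea of QP, and before that of budget aggregation (see Freeman, Pennock, Peters, and Vaughan, 2021 \cite{FPPV}). Deriving the constant $e^{1/e}$ from prices goes back to Barman, Krishnamurthy, and Vaish, 2018 \cite{BKV}. Closest to our analysis, Garg, Tao, and V\'egh, 2025 \cite{GTV} prove that competitive equilibria with concave utilities approximate Nash welfare within the tight factor $e^{1/e}$. They also prove that, for separable concave utilities, a Nash welfare maximizer gives each agent half of his utility in any equilibrium. These results do not concern incentives. We obtain both guarantees from one strategy proof mechanism, whose definition mentions neither prices nor Nash welfare.

Section~\ref{sec:model} gives the model. Section~\ref{sec:mech} defines the mechanisms, and Section~\ref{sec:fair} contains the main theorem and the matching lower bound. Section~\ref{sec:rel} relates the results to other properties, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{sec:app}.

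\section{Model}\label{sec:model}

We use the model of \cite{Ram}. There is a set $N$ of agents and a set $A$ of objects, with $|N|=|A|=n\ge2$. A \emph{profile} $c=(c_i)_{i\in N}$ lists an ideal lottery $c_i\in\Delta(A)$ for each agent. A \emph{random matching} is a bistochastic matrix $P=[p_{ia}]$, whose row $p_i$ is the lottery of agent $i$. A \emph{mechanism} $\mu$ assigns a random matching to each profile. For $x\in\mathbb R^A$ and $B\subseteq A$, we write $x(B)=\sum_{a\in B}x_a$.

The \textbf{overlap} of agent $i$ at a lottery $x$ is
\begin{equation}\label{eq:u}
u_i(x)=\sum_{a\in A}\min(x_a,c_{ia})=1-\sum_{a\in A}(x_a-c_{ia})^+=1-\tfrac12\sum_{a\in A}|x_a-c_{ia}|.
\end{equation}
At $P$, agent $i$ is \emph{short} of $a$ if $p_{ia}<c_{ia}$, and has a \emph{surplus} of $a$ if $p_{ia}>c_{ia}$. He is short of some object if and only if he has a surplus of some object.

\subsection{Efficiency}

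The sets $ED(c)$, $ES(c)$ and $UN(c)$ of \emph{excess demand}, \emph{excess supply} and \emph{unanimous} objects consist of the objects $a$ for which $\sum_i c_{ia}$ is respectively greater than, less than and equal to $1$. A random matching is \textbf{efficient} if no other one raises some overlap without lowering another. By \cite[Proposition 2.2]{Ram}, $P$ is efficient if and only if it is \emph{same-sided}: for all $i\in N$,
\[
p_{ia}\le c_{ia}\ \text{ for } a\in ED(c)\cup UN(c),\qquad p_{ia}\ge c_{ia}\ \text{ for } a\in ES(c)\cup UN(c).
\]
The \emph{uniform rule} divides $a\in ED(c)$ into the shares $\min(c_{ia},\lambda_a)$, and $a\in ES(c)$ into the shares $\max(c_{ia},\nu_a)$, where $\lambda_a$ and $\nu_a$ make the shares sum to $1$. Note that $\lambda_a\ge1/n$. About URC and WF we need only that their outcomes are efficient and divide every excess demand object by the uniform rule.

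\subsection{Strategy Proofness, Envy Freeness, Anonymity}

Two mechanisms are \emph{welfare equivalent} if they give each agent the same overlap at each profile. The following properties of $\mu$ are required at every profile $c$ and for all agents $i,j$.
\begin{itemize}
\item \textbf{Strategy Proofness}: $u_i(\mu_i(c))\ge u_i(\mu_i(c'_i,c_{-i}))$ for every $c'_i\in\Delta(A)$.
\item \textbf{Envy Freeness}: $u_i(\mu_i(c))\ge u_i(\mu_j(c))$.
\item \textbf{Anonymity}: permuting the agents' ideals permutes their overlaps in the same way.
\item \textbf{Equal Treatment}: if $c_i=c_j$, then $\mu_i(c)=\mu_j(c)$.
\item \textbf{Equal Division Bound}: $u_i(\mu_i(c))\ge u_i(w)$, where $w=(1/n,\dots,1/n)$.
\end{itemize}

\subsection{Fairness to Groups}

The \textbf{Nash welfare} of $P$ is $NW(P)=\big(\prod_i u_i(p_i)\big)^{1/n}$. The \textbf{Nash ratio} of $\mu$ is the supremum of $NW(Q)/NW(\mu(c))$ over all profiles $c$ and random matchings $Q$. It is infinite if $NW(\mu(c))$ can be zero.

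Following Fain, Munagala, and Shah, 2018 \cite[Definition 3]{FMS}, $P$ is in the \textbf{core} if there is no nonempty $S\subseteq N$ and random matching $Q$ such that $\frac{|S|}{n}u_i(q_i)\ge u_i(p_i)$ for all $i\in S$, with one inequality strict. This notion scales the overlaps of a group. One can instead scale its resources: a \textbf{pooling} of $S$ is a family of lotteries $(q_i)_{i\in S}$ with $\sum_{i\in S}q_{ia}=|S|/n$ for every $a\in A$.

Our last benchmark is a market in the spirit of Hylland and Zeckhauser, 1979 \cite{HZ}. An efficient random matching $Q$ is an \textbf{equal-income equilibrium} if there are prices $\rho\in\mathbb R^A_{\ge0}$, equal to zero on $ES(c)$, such that each $q_i$ maximizes $u_i$ over $\{x\in\Delta(A):\rho\cdot x\le1\}$.

\section{Uniform Rules for Dividing Leftovers}\label{sec:mech}

For $\gamma\in\{0,1/n\}$, let $E_\gamma(c)$ be the set of efficient random matchings that satisfy the \emph{floor} $p_{ia}\ge\min(c_{ia},\gamma)$ for all $i$ and $a$. For $\gamma=0$ the floor is vacuous; the value $\gamma=1/n$ is used in Section~\ref{sec:rel}. The set $E_\gamma(c)$ is a polytope, and it is nonempty because it contains the URC outcomes. For $P\in E_\gamma(c)$,
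\begin{equation}\label{eq:floor}
p_{ia}<c_{ia}\quad\text{implies}\quad p_{ia}\ge\gamma.
\end{equation}

\begin{definition}
Let $t\in[0,1]$. A \emph{$(t,\gamma)$-mechanism} selects, at each profile $c$, a minimizer over $E_\gamma(c)$ of
\[
\Phi_t(P)=t\sum_{a\in ED(c)}\sum_{i\in N}p_{ia}^2+(1-t)\sum_{a\in ES(c)}\sum_{i\in N}p_{ia}^2 .
\]
It is \emph{canonical} if it always selects the minimizer with the least sum of all squared entries. A \textbf{UL mechanism} is a $(0,0)$-mechanism, and a \textbf{UL$^+$ mechanism} is a $(0,1/n)$-mechanism.
\end{definition}

So a UL mechanism reverses the two phases of URC.
\begin{itemize}
\item \textbf{Phase 1}: Among the divisions of the excess supply objects that can be completed to an efficient random matching, choose the one with the least sum of squares.
\item \textbf{Phase 2}: Complete it in any efficient way.
\end{itemize}

\begin{proposition}\label{prop:basic}\leavevmode
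\begin{itemize}
\item[i)] For fixed $t$ and $\gamma$, all $(t,\gamma)$-mechanisms are welfare equivalent and anonymous. The canonical one satisfies equal treatment.
\item[ii)] URC mechanisms and WF are $(1,0)$-mechanisms, and QP is the $(1/2,0)$-mechanism.
\item[iii)] If some efficient random matching divides every excess supply object by the uniform rule, then so does the outcome of every UL mechanism.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app:mech}. \end{proof}

The canonical UL and UL$^+$ mechanisms solve one convex quadratic program in each phase, so they run in polynomial time on rational profiles \cite{KTK}.

\begin{example}
Let $A=\{a,b,d\}$, $c_1=c_2=(a:1,b:0,d:0)$ and $c_3=(a:0,b:0,d:1)$. The uniform rule would give everyone $1/3$ of $b$, but efficiency requires that agent 3 receive all of $d$. This is the obstacle noted in \cite{Ram}. A UL mechanism divides $b$ as $(1/2,1/2,0)$. In general, Phase 1 depends on the ideals for all objects through the set $E_0(c)$. There is therefore no conflict with \cite[Proposition 3.5]{Ram}, by which the welfare of an efficient mechanism cannot depend on the ideals for excess supply objects alone.
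\end{example}

\begin{theorem}\label{thm:sp}
Every $(t,\gamma)$-mechanism is efficient, strategy proof and envy free.
\end{theorem}
\begin{proof} See Appendix~\ref{app:mech}. \end{proof}

For URC this is proved in \cite{Ram}, and for WF and QP in \cite{KSSY}. At $t=0$ the theorem says that no equalization of the contested objects is needed, and that Phase 2 may depend on the reports in any way.

\subsection{Giving Weight to Excess Demand Objects}

Any fixed positive weight on the excess demand objects reproduces the problem of the specialists.

\begin{proposition}\label{prop:bad}
Let $\mu$ be a $(t,0)$-mechanism with $t>0$.
\begin{itemize}
\item[i)] At some profile, a group of $\lfloor n/2\rfloor$ agents has a pooling that gives each member at least $t(n-1)/4$ times his overlap under $\mu$. The same lotteries are part of an equal-income equilibrium.
\item[ii)] The Nash ratio of $\mu$ is at least $(1/e-o(1))\,t\,n/\ln^2 n$ as $n\to\infty$.
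\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app:mech}. \end{proof}

By part i), for fixed $t>0$ and large $n$ these mechanisms select outcomes outside the core. To put part ii) in perspective, equal division gives everyone an overlap of at least $1/n$, so it has Nash ratio at most $n$ without using the reports at all.

\section{Group Fairness of UL}\label{sec:fair}

Let $\kappa_n=\max_{1\le k\le n}(n/k)^{k/n}$. The function $x^{-x}$ has its maximum at $x=1/e$, so $\kappa_n\le e^{1/e}$ and $\kappa_n\to e^{1/e}$.

The plan is to show that the outcome of a UL mechanism is supported by prices at which nobody spends more than $1$. Fix a profile $c$, and let $P$ minimize $\Phi_0$ over $E_\gamma(c)$. Let
\[
v_i=p_i(A\setminus ES(c))
\]
be the part of agent $i$'s bucket that is not taken by excess supply objects. Write $i\to j$ if $i$ is short of some object $a$ with $p_{ja}>\gamma$. We say that $j$ is \emph{reachable} from $i$ if $j=i$ or a path of arrows leads from $i$ to $j$.

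\begin{itemize}
\item[Step 1.] We compare an agent with those who hold what he lacks. This is the step that needs $t=0$.
\end{itemize}

\begin{lemma}\label{lem:reach}
If $j$ is reachable from $i$, then $p_{jb}\ge p_{ib}$ for every object $b$ of which $i$ has a surplus, and $v_j\le u_i(p_i)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:fair}. \end{proof}

Define the \emph{level} of $i$ as $\theta_i=\max\{v_j: j\text{ is reachable from }i\}$. Then
\begin{equation}\label{eq:level}
v_i\le\theta_i\le u_i(p_i),\qquad\text{and}\qquad i\to j\ \text{ implies }\ \theta_j\le\theta_i .
\end{equation}
If $i$ is short of an object $a$, then $\theta_i>0$. Indeed, for $\gamma=0$ some $j$ has $p_{ja}>0$, so $\theta_i\ge v_j>0$, and for $\gamma=1/n$ we have $v_i\ge1/n$ by \eqref{eq:floor}. An agent who is short of nothing has overlap $1$. Hence all overlaps at $P$ are positive.

\begin{itemize}
\item[Step 2.] For $\gamma=0$, we turn levels into prices. Let $\pi_a=\max\{1/\theta_i: i\text{ is short of }a\}$, with $\pi_a=0$ if nobody is short of $a$. Only excess demand objects have positive prices.
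\end{itemize}

\begin{lemma}\label{lem:price}
Let $\gamma=0$. For every agent $i$ we have $\pi\cdot p_i\le1$, and for every lottery $x$,
\[
u_i(x)-u_i(p_i)\le\theta_i\,(\pi\cdot x-\pi\cdot p_i).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:fair}. \end{proof}

\begin{itemize}
\item[Step 3.] The prices $\pi$ need not be equilibrium prices, since an unsatisfied agent may spend less than $1$. However, they are a lower bound on all equilibrium prices.
\end{itemize}

\begin{lemma}\label{lem:eq}
Let $\gamma=0$. If $Q$ is an equal-income equilibrium with prices $\rho$, then $\pi_a\le\rho_a$ for all $a\in A$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:fair}. \end{proof}

\begin{itemize}
\item[Step 4.] Evaluating any alternative at the prices $\pi$ gives the main theorem.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\mu$ be a UL mechanism, $c$ a profile, and $P=\mu(c)$.
\begin{itemize}
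\item[i)] If $Q$ is a random matching and $u_i(q_i)\ge u_i(p_i)$ for all $i\in S$, then
\[
\sum_{i\in S}\frac{u_i(q_i)}{u_i(p_i)}\le n .
\]
In particular, $P$ is in the core.
\item[ii)] The Nash ratio of $\mu$ is at most $\kappa_n\le e^{1/e}$.
\item[iii)] If $Q$ is an equal-income equilibrium, then $u_i(q_i)\le2u_i(p_i)$ for every $i\in N$.
\item[iv)] If $(q_i)_{i\in S}$ is a pooling of a nonempty group $S$, then $u_i(q_i)\le2u_i(p_i)$ for some $i\in S$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:fair}. \end{proof}

The remaining loss of Nash welfare is forced by incentives and equal treatment.

\begin{theorem}\label{thm:lower}
Let $\mu$ be strategy proof and satisfy equal treatment. For every $k\in\{1,\dots,n\}$ there are a profile and a random matching that gives $k$ agents exactly $n/k$ times their overlap under $\mu$, and every other agent $1-1/n$ times his overlap under $\mu$. Consequently, the Nash ratio of $\mu$ is at least $(1-1/n)\kappa_n$.
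\end{theorem}
\begin{proof} See Appendix~\ref{app:fair}. \end{proof}

Thus, among strategy proof mechanisms with equal treatment, the canonical UL mechanism has the best factor $n/k$ for all group sizes $k$ at once. Its Nash ratio is optimal in this class up to the factor $1-1/n$.

\section{Relationship with Other Properties}\label{sec:rel}

Ramezanian \cite[Theorem 4.4]{Ram} shows that strategy proofness, efficiency and anonymity, together with his properties of replacement monotonicity, non-bossiness and in-betweenness, force welfare equivalence to URC. Our results measure the cost of the last three properties: adding them raises the best attainable Nash ratio from at most $e^{1/e}$ to $\Omega(n/\log^2 n)$.

UL mechanisms also lack two properties that WF has. They are not group strategy proof (Example~\ref{ex:group}). They also violate the equal division bound (Example~\ref{ex:edb}), although Theorem~\ref{thm:main} iv) with $|S|=1$ guarantees half of it. The second property can be restored while keeping a constant Nash ratio.

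\begin{theorem}\label{thm:floor}
Every UL$^+$ mechanism is efficient, strategy proof, envy free and anonymous, satisfies the equal division bound, and has Nash ratio at most $e^{3/e}<3.02$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:rel}. \end{proof}

Table~\ref{tab} compares the mechanisms. URC and WF satisfy the equal division bound because $\lambda_a\ge1/n$. QP satisfies it because it is strategy proof and an agent who reports $w$ receives $w$ \cite[Lemma 3]{KSSY}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Mechanism & SP & PF & EF & EDB & Core & Nash ratio\\ \hline
URC, WF & \checkmark & \checkmark & \checkmark & \checkmark & $\times$ & $\Omega(n/\log^2n)$\\ \hline
QP & \checkmark & \checkmark & \checkmark & \checkmark & $\times$ & $\Omega(n/\log^2n)$\\ \hline
UL & \checkmark & \checkmark & \checkmark & $\times$ & \checkmark & $\le e^{1/e}$\\ \hline
UL$^+$ & \checkmark & \checkmark & \checkmark & \checkmark & not claimed & $\le e^{3/e}$\\ \hline
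\end{tabular}
\caption{SP: strategy proofness, PF: efficiency, EF: envy freeness, EDB: equal division bound.}
\label{tab}
\end{table}

\section{Concluding Remarks and Further Works}\label{sec:concl}

Since every agent must receive a whole lottery, a rule for sharing the unwanted objects is also a rule for sharing the wanted ones. Equalizing either kind is strategy proof, efficient and envy free. Of the two, only equalizing the leftovers keeps the Nash ratio bounded.

Three questions remain open. Can a strategy proof mechanism without equal treatment keep its Nash ratio below a constant smaller than $e^{1/e}$? Is the ratio $e^{1/e}$ compatible with strategy proofness and the equal division bound? Can a strategy proof mechanism improve the factor $2$ in parts iii) and iv) of Theorem~\ref{thm:main}?

\section{Appendix}\label{sec:app}

We write $\delta_a$ for the lottery that gives object $a$ with certainty.

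\subsection{Examples}

In both examples $N=\{1,2,3,4\}$, $A=\{a,b,d,z\}$, and $P$ is the outcome of a UL mechanism.

\begin{example}\label{ex:edb}
Let $c_1=w$, $c_2=c_3=\delta_a$ and $c_4=\frac34\delta_b+\frac14\delta_d$. Only $a$ is in excess demand, so $p_4=c_4$. The equal division bound requires $p_1=w$. Then some $i\in\{2,3\}$ has $p_{iz}\ge3/8>p_{1z}$. This agent is short of $a$, so $i\to1$, which contradicts Lemma~\ref{lem:reach}.
\end{example}

\begin{example}\label{ex:group}
Let $c_1=\delta_a$, $c_2=\frac12\delta_a+\frac12\delta_b$ and $c_3=c_4=\delta_d$. By efficiency and anonymity, agents 3 and 4 each receive half of $d$. Suppose $p_2=c_2$. Then $p_{1a}=1/2$ and $1\to2$, so Lemma~\ref{lem:reach} gives $p_{1z}=0$. Hence $p_{1b}=p_{3z}=1/2$ and $p_{3b}=0$, and a small exchange of $b$ for $z$ between agents 1 and 3 lowers $\Phi_0$. Therefore $p_2\ne c_2$.

Now let agents 3 and 4 both report $\frac12\delta_d+\frac12\delta_z$. They receive this lottery, so their true overlaps are unchanged. The only excess supply object is $b$, which is divided equally between agents 1 and 2, and agent 2 receives his ideal. Thus one member of the group $\{2,3,4\}$ gains and none loses.
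\end{example}

\subsection{Proofs for Section~\ref{sec:mech}}\label{app:mech}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
i) If $t<1$, strict convexity shows that all minimizers have the same excess supply columns. If $t>0$, they have the same excess demand columns. By \eqref{eq:u} and same-sidedness, either set of columns determines the overlaps. Permuting the agents permutes the rows of the minimizers, which gives anonymity. The minimizers form a compact convex set, so the canonical one is unique. It is therefore unchanged when two agents with equal ideals are exchanged.

ii) and iii) Among the same-sided divisions of one object, the uniform rule is the unique minimizer of the sum of squares (see \cite{ST}). To recall why, let $y$ be the uniform division of $a\in ED(c)$ and $x\ne y$ another same-sided division. There are $i,j$ with $x_i<y_i$ and $y_j<x_j\le c_{ja}$. Then $x_i<\lambda_a=y_j<x_j$, and a small transfer from $j$ to $i$ lowers the sum of squares. The case $a\in ES(c)$ is symmetric. This proves iii) and the claim about URC and WF. Finally, on $E_0(c)$ the function $2\Phi_{1/2}$ differs by a constant from the sum of all squared entries, which QP minimizes over the same set \cite[Lemma 1 and Definition 2]{KSSY}.
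\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Efficiency holds by definition. Let $\mu$ be a $(t,\gamma)$-mechanism and $P=\mu(c)$.

\medskip\noindent\textbf{Envy Freeness.}
Suppose $u_i(p_j)>u_i(p_i)$. The first two expressions in \eqref{eq:u} give objects $a$ and $b$ with $p_{ia}<\min(c_{ia},p_{ja})$ and $p_{ib}>\max(c_{ib},p_{jb})$. Thus $a\in ED(c)$ and $b\in ES(c)$. Move $\eps$ of $a$ from $j$ to $i$, and $\eps$ of $b$ from $i$ to $j$. Since $p_{ja}>p_{ia}\ge\gamma$ by \eqref{eq:floor}, the result lies in $E_\gamma(c)$ for small $\eps>0$. The change in $\Phi_t$ is
\begin{equation}\label{eq:swap}
2\eps\big[t(p_{ia}-p_{ja}+\eps)+(1-t)(p_{jb}-p_{ib}+\eps)\big].
\end{equation}
This is negative for small $\eps$, a contradiction.

\medskip\noindent\textbf{Strategy Proofness.}
A misreport can change the sets $ED$ and $ES$, so we first describe the mechanism without them. For any random matching $X$, let
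\[
F_c(X)=\sum_{j,d}\max(x_{jd},c_{jd}),\qquad
G_c(X)=\sum_{j,d}\Big[(1-t)\max(x_{jd},c_{jd})^2+t\big(1-\min(x_{jd},c_{jd})\big)^2\Big].
\]
Each summand is a convex function of $x_{jd}\in[0,1]$. Column $d$ contributes at least $\max(1,\sum_jc_{jd})$ to $F_c$, with equality exactly when it is same-sided. So the minimizers of $F_c$ are the efficient random matchings. On these, $G_c-\Phi_t$ is constant, because $\sum_j(1-x_{jd})^2=n-2+\sum_jx_{jd}^2$. Hence $\mu(c)$ minimizes $G_c$ over $E_\gamma(c)$.

Let $c'=(c'_i,c_{-i})$ and $P'=\mu(c')$, and suppose $u_i(p'_i)>u_i(p_i)$, where $u_i$ refers to the true ideal $c_i$.

\emph{Choosing a cycle.} The matrix $P'-P$ has zero row and column sums, so it is a circulation on the complete bipartite graph of agents and objects. Decompose it into simple cycles: $P'-P=\sum_k\alpha_kZ^k$ with $\alpha_k>0$. Here each $Z^k$ has entries in $\{0,1,-1\}$ and zero row and column sums, each nonzero entry has the sign of the corresponding entry of $P'-P$, and row $i$ of $Z^k$ is either zero or of the form $\delta_{a_k}-\delta_{b_k}$. Summing below over the cycles whose row $i$ is nonzero, we have
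\begin{align*}
0<u_i(p'_i)-u_i(p_i)&\le\sum_{a:\,p_{ia}<c_{ia}}(p'_{ia}-p_{ia})^+-\sum_{b:\,p_{ib}\le c_{ib}}(p_{ib}-p'_{ib})^+\\
&=\sum_k\alpha_k\big(\mathbf 1[p_{ia_k}<c_{ia_k}]-\mathbf 1[p_{ib_k}\le c_{ib_k}]\big).
\end{align*}
So one of the cycles, say $Z$, has row $i$ equal to $\delta_a-\delta_b$, where
\[
p_{ia}<\min(c_{ia},p'_{ia})\qquad\text{and}\qquad p_{ib}>\max(c_{ib},p'_{ib}).
\]
Take $\eps>0$ smaller than $c_{ia}-p_{ia}$, than $p_{ib}-c_{ib}$, and than every nonzero $|p'_{jd}-p_{jd}|$. Put $X=P+\eps Z$ and $X'=P'-\eps Z$.

The entries of $X$ and $X'$ lie between those of $P$ and $P'$. So both are random matchings, and both satisfy the floor in the rows $j\ne i$. In row $i$, the only entries that decrease are $x_{ib}>c_{ib}$ and $x'_{ia}>p_{ia}\ge\gamma$. Hence $X$ satisfies the floor for $c$, and $X'$ satisfies it for $c'$. Moreover, since $X+X'=P+P'$, every convex function $h$ satisfies
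\begin{equation}\label{eq:convex}
h(x_{jd})+h(x'_{jd})\le h(p_{jd})+h(p'_{jd}).
\end{equation}

\emph{Comparing $F$.} Consider
\[
\big[F_c(X)-F_c(P)\big]+\big[F_{c'}(X')-F_{c'}(P')\big].
\]
Both brackets are nonnegative. The rows $j\ne i$ contribute at most $0$ to the total, by \eqref{eq:convex} and $c'_j=c_j$. Row $i$ contributes exactly $-\eps$ to the first bracket. To the second, the entry $(i,a)$ contributes at most $0$ and the entry $(i,b)$ at most $\eps$. Therefore both brackets vanish and all these bounds are attained. It follows that $X\in E_\gamma(c)$ and $X'\in E_\gamma(c')$, and that $p'_{ia}\le c'_{ia}$ and $p'_{ib}\ge c'_{ib}$.

\emph{Comparing $G$.} By the choice of $P$ and $P'$,
\[
\big[G_c(X)-G_c(P)\big]+\big[G_{c'}(X')-G_{c'}(P')\big]\ge0.
\]
Again the rows $j\ne i$ contribute at most $0$. In all four matrices, the entry $(i,a)$ is at most the reported ideal and the entry $(i,b)$ is at least the reported ideal. So row $i$ contributes
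\[
2\eps\big[t(p_{ia}-p'_{ia}+\eps)+(1-t)(p'_{ib}-p_{ib}+\eps)\big]<0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $r,k\ge1$ be integers with $s=n-rk\ge k$, and let $D$ be a set of $k$ objects. For each $a\in D$ there are $r$ specialists with ideal $\delta_a$. The other $s$ agents are generalists, whose ideal is uniform on $D$. Then $ED(c)=D$ and $ES(c)=A\setminus D$.

By convexity, averaging a minimizer of $\Phi_t$ over the symmetries of the profile gives a minimizer, and by Proposition~\ref{prop:basic} it has the same overlaps. So we may assume that each specialist receives $x$ of his object, each generalist receives $y$ of each object in $D$, and each agent's remaining probability is spread evenly over $A\setminus D$. Here $rx+sy=1$. The overlap of a specialist is $x$, and that of a generalist is $ky\le k/s$.

If $x>0$, then $y<1/s\le1/k$. So a generalist $i$ can take $\eps$ of the object of a specialist $j$, in exchange for $\eps$ of some $b\notin D$, without leaving $E_0(c)$. The change \eqref{eq:swap} must be nonnegative. As $p_{jb}\le1/(n-k)\le1/s$, letting $\eps\to0$ gives $tx\le ty+(1-t)/s\le1/s$. In all cases,
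\[
x\le\frac1{ts}.
\]

Let $Q$ give each generalist $w$, and each specialist $k/n$ of his object and $1/n$ of each object outside $D$. This is an efficient random matching in which every overlap is $k/n$. Its specialists' rows form a pooling. It is an equal-income equilibrium with price $n/k$ on $D$ and $0$ elsewhere. It gives each specialist at least $tsk/n$ times, and each generalist at least $s/n$ times, his overlap under $\mu$.

For i), take $r=1$ and $k=\lfloor n/2\rfloor$. Then $sk/n\ge(n^2-1)/(4n)\ge(n-1)/4$.

For ii), the Nash ratio is at least
\[
\Big(\frac{tsk}{n}\Big)^{1-s/n}\Big(\frac sn\Big)^{s/n}\ge t\,\frac{sk}{n}\,k^{-s/n}.
\]
Take $r=\lceil\ln n\rceil$ and $k=\lfloor n/(r+1)\rfloor$, so that $k\le s\le k+r$. Then $k$ and $s$ are both $(1+o(1))n/\ln n$, and $k^{s/n}\le n^{s/n}=e^{1+o(1)}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fair}}\label{app:fair}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
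Let $B\subseteq ES(c)$ be the set of objects of which $i$ has a surplus. The first claim is trivial if $j=i$. Otherwise take $b\in B$, distinct agents $i=i_0,i_1,\dots,i_m=j$, and objects $a_1,\dots,a_m\in ED(c)$ such that $i_{l-1}$ is short of $a_l$ and $p_{i_la_l}>\gamma$. Move $\eps$ of $a_l$ from $i_l$ to $i_{l-1}$ for each $l$, and move $\eps$ of $b$ from $i$ to $j$. Row and column sums are preserved, and for small $\eps>0$ the result lies in $E_\gamma(c)$. Since $\Phi_0$ ignores the excess demand objects, it changes by $2\eps(p_{jb}-p_{ib}+\eps)$. Minimality gives $p_{jb}\ge p_{ib}$.

For the second claim, by \eqref{eq:u},
\[
1-v_j=p_j(ES(c))\ge p_j(B)\ge p_i(B)\ge\sum_{b\in B}(p_{ib}-c_{ib})=1-u_i(p_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
We claim that
\begin{equation}\label{eq:prices}
p_{ia}<c_{ia}\ \text{ implies }\ \theta_i\pi_a\ge1,\qquad\qquad p_{ia}>0\ \text{ implies }\ \theta_i\pi_a\le1.
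\end{equation}
The first implication follows from the definition of $\pi_a$. For the second, every agent $j$ who is short of $a$ has $j\to i$, so $\theta_i\le\theta_j$ by \eqref{eq:level}.

Prices vanish on $ES(c)$. If $\theta_i>0$, then \eqref{eq:prices} gives $\pi\cdot p_i\le v_i/\theta_i\le1$. If $\theta_i=0$, then $v_i=0$ and $\pi\cdot p_i=0$.

It remains to show that, for each object $a$,
\[
\min(x_a,c_{ia})-\min(p_{ia},c_{ia})\le\theta_i\pi_a(x_a-p_{ia}).
\]
If $a\notin ED(c)$, then $p_{ia}\ge c_{ia}$, so the left side is at most $0$ and the right side is $0$. If $a\in ED(c)$, then $p_{ia}\le c_{ia}$ and there are three cases.
\begin{itemize}
\item If $x_a<p_{ia}$, the left side equals $x_a-p_{ia}<0$, and $\theta_i\pi_a\le1$.
\item If $x_a\ge p_{ia}$ and $p_{ia}<c_{ia}$, the left side is at most $x_a-p_{ia}$, and $\theta_i\pi_a\ge1$.
\item If $x_a\ge p_{ia}=c_{ia}$, the left side is $0$ and the right side is nonnegative.\qedhere
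\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Suppose that $B=\{a:\rho_a<\pi_a\}$ is nonempty, and note that $B\subseteq ED(c)$. Call agent $j$ \emph{constrained} if some object $a$ has $q_{ja}<c_{ja}$ and $\theta_j\rho_a<1$.

\emph{A constrained agent has $q_j(B)>p_j(B)$.} Let $a$ be as in the definition. At $Q$, agent $j$ has a surplus of some $b\in ES(c)$, and $\rho_b=0$. Replacing a little of $b$ by $a$ would raise his overlap, so he cannot afford it. Hence $\rho_a>0$ and $\rho\cdot q_j=1$. Also, every $d$ with $q_{jd}>0$ has $\rho_d\le\rho_a$. Otherwise, replacing a little of $d$ by $a$ would save money without lowering his overlap, and he could then afford to replace some $b$ by $a$. Therefore
\[
q_j(A\setminus ES(c))\ge1/\rho_a>\theta_j\ge v_j=p_j(A\setminus ES(c)).
\]
Consider any $d\notin ES(c)$ with $q_{jd}>p_{jd}$. Since $q_{jd}\le c_{jd}$, agent $j$ is short of $d$ at $P$. By \eqref{eq:prices}, $\theta_j\pi_d\ge1>\theta_j\rho_a\ge\theta_j\rho_d$, so $d\in B$. Thus $q_{jd}\le p_{jd}$ outside $B\cup ES(c)$, and the displayed inequality gives $q_j(B)>p_j(B)$.

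\emph{An unconstrained agent has $q_{ja}\ge p_{ja}$ for all $a\in B$.} This is clear if $p_{ja}=0$. If $p_{ja}>0$, then $\theta_j\pi_a\le1$, so $\theta_j\rho_a<1$ and $q_{ja}\ge c_{ja}\ge p_{ja}$.

Finally, take $a\in B$ and an agent $i$ who is short of $a$ at $P$ and has $\theta_i\pi_a=1$. Then $\theta_i\rho_a<1$. If $i$ is unconstrained, then $q_{ia}\ge c_{ia}>p_{ia}$. So, whether or not he is constrained, $q_i(B)>p_i(B)$. Summing over all agents gives $|B|>|B|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) Let $i\in S$. Then $\pi\cdot q_i-\pi\cdot p_i\ge0$. This follows from Lemma~\ref{lem:price} if $\theta_i>0$, and from $\pi\cdot p_i=0$ if $\theta_i=0$. Since $\theta_i\le u_i(p_i)$, Lemma~\ref{lem:price} gives
\[
\frac{u_i(q_i)}{u_i(p_i)}\le1+\pi\cdot q_i-\pi\cdot p_i .
\]
Now $\sum_{i\in S}\pi\cdot q_i\le\pi(A)=\sum_{j\in N}\pi\cdot p_j$. Hence
\[
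\sum_{i\in S}\frac{u_i(q_i)}{u_i(p_i)}\le|S|+\sum_{j\notin S}\pi\cdot p_j\le n .
\]
A group violating the core condition would have all its ratios at least $n/|S|\ge1$, and one of them larger than $n/|S|$, so their sum would exceed $n$.

ii) Given $Q$, let $S=\{i:u_i(q_i)\ge u_i(p_i)\}$ and $k=|S|$. If $k=0$, then $NW(Q)<NW(P)$. Otherwise, i) and the inequality of arithmetic and geometric means give
\[
\prod_{i\in N}\frac{u_i(q_i)}{u_i(p_i)}\le\prod_{i\in S}\frac{u_i(q_i)}{u_i(p_i)}\le\Big(\frac nk\Big)^k\le\kappa_n^{\,n}.
\]

iii) and iv) If $\pi\cdot q_i\le1$, then Lemma~\ref{lem:price} and \eqref{eq:level} give $u_i(q_i)\le u_i(p_i)+\theta_i\le2u_i(p_i)$. In an equal-income equilibrium, $\pi\cdot q_i\le\rho\cdot q_i\le1$ for every $i$, by Lemma~\ref{lem:eq}. In a pooling, $\sum_{i\in S}\pi\cdot q_i=|S|\,\pi(A)/n\le|S|$, so $\pi\cdot q_i\le1$ for some $i\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
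Fix $a\in A$. Let $c^k$ be the profile in which agents $1,\dots,k$ have ideal $\delta_a$ and the others have ideal $w$. We show by downward induction on $k$ that $\mu(c^k)$ gives $w$ to everyone.

For $k=n$ this follows from equal treatment. Let $k<n$. At $c^k$, agent $k+1$ can produce the profile $c^{k+1}$ by reporting $\delta_a$, and so obtain his ideal $w$. By strategy proofness he receives $w$ at $c^k$, and by equal treatment so do all of $k+1,\dots,n$. The first $k$ agents share the rest equally, so they also receive $w$. Their overlaps are $1/n$, and the other overlaps are $1$.

Let $Q$ give each of the first $k$ agents $1/k$ of $a$ and $(1-1/k)/(n-1)$ of every other object. Let it give each remaining agent $1/(n-1)$ of every object other than $a$. This is a random matching, with overlaps $1/k$ and $1-1/n$ respectively. Hence $NW(Q)/NW(\mu(c^k))\ge(1-1/n)(n/k)^{k/n}$, and we maximize over $k$.
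\end{proof}

\subsection{Proofs for Section~\ref{sec:rel}}\label{app:rel}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The first four properties follow from Theorem~\ref{thm:sp} and Proposition~\ref{prop:basic}. Let $P$ be the outcome at $c$. The floor gives $u_i(p_i)\ge\sum_a\min(c_{ia},1/n)=u_i(w)$.

To bound the Nash ratio, we use the levels of Section~\ref{sec:fair} with $\gamma=1/n$, and number the agents so that $\theta_1\le\dots\le\theta_n$. Fix a random matching $Q$ and let $S=\{i:u_i(q_i)>u_i(p_i)\}$. Put $r_i=u_i(q_i)/u_i(p_i)$ for $i\in S$, and $r_i=0$ otherwise. Every $i\in S$ is short of some object, so $\theta_i>0$. It suffices to prove $\sum_{i\in S}\ln r_i\le3n/e$.

\emph{A bound for the lowest levels.} Let $m$ be an index with $m=n$ or $\theta_m<\theta_{m+1}$. Let $D\subseteq ED(c)$ be the set of objects of which some agent $i\le m$ is short. By \eqref{eq:level}, no arrow leads from an agent $i\le m$ to an agent $j>m$. So $p_{ja}\le1/n$ for $j>m$ and $a\in D$, and therefore
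\[
|D|\le\frac nm\sum_{i\le m}p_i(D).
\]
An agent $i\le m$ is short of nothing outside $D$ and has no surplus in $D$. Hence $u_i(q_i)-u_i(p_i)\le q_i(D)-p_i(D)$. If also $i\in S$, then $(r_i-1)\theta_i\le u_i(q_i)-u_i(p_i)$ by \eqref{eq:level}, and so
\[
r_i\theta_i\le q_i(D)+\big(\theta_i-p_i(D)\big).
\]
The term in parentheses is nonnegative, as $p_i(D)\le v_i\le\theta_i$. So this inequality holds for all $i\le m$, including those outside $S$. Summing, and using $\sum_iq_i(D)=|D|$ and $n/m\ge1$, we obtain
\begin{equation}\label{eq:prefix}
\sum_{i\le m}r_i\theta_i\le\frac nm\sum_{i\le m}p_i(D)+\sum_{i\le m}\big(\theta_i-p_i(D)\big)\le\frac nm\sum_{i\le m}\theta_i .
\end{equation}

\emph{Removing the levels.} Let $\omega_i=\min(i/n,1/e)$. Then $\omega_i$ is nondecreasing and $\omega_i/i$ is nonincreasing in $i$. By \eqref{eq:prefix},
\[
\sum_{i\le m}\omega_ir_i\theta_i\le\frac{n\omega_m}{m}\sum_{i\le m}\theta_i\le\sum_{i\le m}\frac{n\omega_i}{i}\,\theta_i .
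\]
In other words, for every $\tau>0$,
\[
\sum_{i:\,0<\theta_i\le\tau}\theta_i\Big(\omega_ir_i-\frac{n\omega_i}{i}\Big)\le0 .
\]
Multiply by $\tau^{-2}$ and integrate over $\tau>0$. Since $\int_{\theta_i}^\infty\tau^{-2}d\tau=1/\theta_i$, we get
\[
\sum_{i\in S}\omega_ir_i\le\sum_{i=1}^n\frac{n\omega_i}{i}.
\]

\emph{Conclusion.} For $i\in S$ we have $\ln r_i\le\omega_ir_i-1-\ln\omega_i$, and for every $i$ we have $-1-\ln\omega_i\ge0$. Therefore
\[
\sum_{i\in S}\ln r_i\le\sum_{i=1}^n\Big(\frac{n\omega_i}{i}-1-\ln\omega_i\Big)=\sum_{i=1}^n\psi(i/n),
\qquad
\psi(x)=\begin{cases}\ln(1/x)&\text{if }x\le1/e,\\ 1/(ex)&\text{if }x\ge1/e.\end{cases}
\]
The function $\psi$ is decreasing, so the last sum is at most $n\int_0^1\psi(x)\,dx=n(2/e+1/e)=3n/e$.
\end{proof}

\end{document}
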